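# A direct proof of agent-level LQG optimality for dynamically decoupled systems with processing delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashyap and Lessard gave a formula for the optimal linear time-invariant controller of a group of dynamically decoupled plants that share a quadratic cost and communicate over a fixed directed graph with a common delay. Their statement needs two corrections: the states received from other agents must be multiplied by a matrix exponential, and the control Riccati equation must keep its cross term. We give a short proof of the corrected theorem, assuming the standard Riccati conditions and normalized feedthrough matrices. The proof follows one Kalman innovation at a time and exhibits the optimal state and costate explicitly. It uses neither a Youla parameterization nor the loop-shifting theorem, and it does not need a stable plant. A two-agent example shows that both corrections are necessary.

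## 1 Introduction

An agent in a network can react to its own sensors at once, but it needs time to decode what other agents send. When this time dominates the travel time of a message, all shared information arrives with the same delay, whatever its route.

We study $N$ such agents, described together by

$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w. \tag{1}
$$

The agents are *dynamically decoupled*, meaning that $A,B_1,B_2,C_2,D_{21}$ are block-diagonal. They interact only through the regulated output $z$. Agent $i$ sees $y_i$ immediately. It sees $y_j$ after a delay $\tau\ge0$ if the communication graph has a directed path from $j$ to $i$. The task is to find the linear time-invariant (LTI) controller that respects these constraints and minimizes the $\mathcal H_2$ norm from $w$ to $z$.

Kashyap and Lessard [1, Thm. 2] describe the solution agent by agent, using an observer, a regulator and two finite impulse response (FIR) blocks. We verify this controller directly, after making two necessary corrections to its statement.

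**Relevant literature.** The problem is convex by quadratic invariance [9]. Without delay, Kim and Lall [4] solved it by separating the cost into block columns, and [3] gave agent-level realizations. Mirkin, Palmor and Shneiderman [5, 6] developed loop shifting for centralized problems in which some of the inputs are delayed. The transformation in Appendix A is theirs. Kristalny and Cho [7] applied loop shifting to decentralized teleoperation.

The proof in [1] combines these tools. It passes to a Youla parameter, separates the columns, invokes the loop-shifting theorem of [6], and quotes the solution of a delay-free output-feedback problem. It then reverses each change of variables and reduces the resulting realization. The later paper [2] covers unstable plants and computes the optimal cost. It also relies on a Youla parameterization and on [6].

The ingredients of our proof have precedents. Replacing measurements by innovations is the classical route to separation [12]. Splitting a state according to the source of the noise is used in [11], and [3] interprets the delay-free controller states as innovation coordinates. Moelja and Meinsma [8] treat input delays by dividing a regulator problem into time intervals. Solvability of the shifted Riccati equation is known from [6], and we claim no novelty for Lemma 5, which reproves it.

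The simplification comes from a single explicit state–costate trajectory (Lemma 6). It certifies optimality, produces both FIR blocks, and identifies the transmitted states. The agent-level equations then follow by addition, with no transformations to reverse. The only outside results used are the existence theorem for the algebraic Riccati equation and basic facts about $\mathcal H_2$ and $\mathcal H_\infty$.

**Overview.** Section 2 fixes the setting, and Section 3 states the theorem and compares it with [1]. Section 4 treats two limiting cases and the example. Appendix A defines the shifted plant, and Appendix B contains the whole proof.

## 2 Preliminaries

**Notation.** As in [1], $\underline i$ is the set of descendants of node $i$, including $i$, which is listed first. The strict descendants and strict ancestors are $\underline{\underline i}$ and $\bar{\bar i}$. Subscripts select blocks, and a colon selects all of them. Transfer matrices are computed with zero initial conditions, and signals vanish for $t<0$.

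**Delay notation.** The matrix $\Lambda^i_m=\operatorname{blkdiag}(I,e^{-s\tau}I)$ acts on inputs indexed by $\underline i$ and delays those in $\underline{\underline i}$. The map $\Gamma$ of Appendix A takes a plant and such a delay to a modified plant and two FIR systems.

A transfer matrix is *causal* if it is analytic and bounded on some right half-plane. Let $\mathbb S_\tau$ consist of the causal $N\times N$ block matrices $\mathcal K$, of any block sizes, such that $\mathcal K_{ji}=0$ for $j\notin\underline i$ and $e^{s\tau}\mathcal K_{ji}$ is causal for $j\neq i$. This set contains all causal block-diagonal matrices and is closed under sums. It is closed under products because paths can be concatenated, and each term in an off-diagonal block of a product has an off-diagonal factor. Moreover, for square diagonal blocks,

$$
\mathcal P\in\mathbb S_\tau,\quad \mathcal P(s)\to0\ \text{ uniformly as }\operatorname{Re}s\to\infty
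\quad\Longrightarrow\quad (I-\mathcal P)^{-1}\in\mathbb S_\tau. \tag{2}
$$

Indeed, $1/\det(I-\mathcal P)$ is causal, so by Cayley–Hamilton the inverse is a polynomial in $\mathcal P$ with causal scalar coefficients. This argument follows [10].

**Problem statement.** A causal controller $u=\mathcal Ky$ *stabilizes* (1) if, in the loop

$$
\dot x=Ax+B_2u+d_x,\qquad y=C_2x+d_y,\qquad u=\mathcal Ky, \tag{3}
$$

the map $(d_x,d_y)\mapsto(x,u)$ is in $\mathcal H_\infty$. Write $\mathcal G=C_2(sI-A)^{-1}B_2$. If $A$ is Hurwitz, stabilization is equivalent to $\mathcal K(I-\mathcal G\mathcal K)^{-1}\in\mathcal H_\infty$, the condition used in [1]. With $\mathcal T(\mathcal K)$ denoting the closed-loop map $w\mapsto z$, the problem is

$$
\text{minimize }\ \|\mathcal T(\mathcal K)\|_2^2\quad\text{over all stabilizing }\mathcal K\in\mathbb S_\tau. \tag{4}
$$

**Riccati assumptions.** We impose the following conditions on a quadruple $(A,B,C,D)$.

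- R1. $D^\top D\succ0$.
- R2. $(A,B)$ is stabilizable.
- R3. $\begin{bmatrix}A-j\omega I&B\\C&D\end{bmatrix}$ has trivial kernel for every real $\omega$.

When $D^\top D=I$, we write $(X,F)=\operatorname{Ric}(A,B,C,D)$ if $X$ is symmetric, $A+BF$ is Hurwitz, and

$$
F=-(B^\top X+D^\top C),\qquad A^\top X+XA+C^\top C=F^\top F. \tag{5}
$$

There is at most one such pair. Under R1–R3 it exists and $X\succeq0$ [13, Ch. 13]. Given the formula for $F$, the second equation in (5) is equivalent to

$$
\operatorname{Ham}(A,B,C,D)\begin{bmatrix}I\\X\end{bmatrix}=\begin{bmatrix}I\\X\end{bmatrix}(A+BF), \tag{6}
$$

where

$$
\operatorname{Ham}(A,B,C,D):=\begin{bmatrix}A-BD^\top C&-BB^\top\\-C^\top(I-DD^\top)C&-(A-BD^\top C)^\top\end{bmatrix}.
$$

**Assumption 1.**

1. R1–R3 hold for $(A,B_2,C_1,D_{12})$ and for each $(A_{ii}^\top,C_{2_{ii}}^\top,B_{1_{ii}}^\top,D_{21_{ii}}^\top)$.
2. For each $i$, $D_{12_{:\underline i}}^\top D_{12_{:\underline i}}=I$ and $D_{21_{ii}}D_{21_{ii}}^\top=I$.

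In [1] it is also assumed that $A$ is Hurwitz, $C_1^\top D_{12}=0$ and $B_1D_{21}^\top=0$. We do not use these three conditions.

## 3 Main Result

Agent $i$ stores a vector $\eta_{i,\underline i}$, which has one block $\eta_{i,j}$ for each descendant $j$.

**Theorem 2** (corrected form of [1, Thm. 2]). *Let (1) be dynamically decoupled and satisfy Assumption 1. Fix any directed graph and any $\tau\ge0$. For each agent define*

$$
\Omega_i=\left[\begin{array}{c|cc}A_{\underline{ii}}&B_{1_{\underline ii}}&B_{2_{\underline{ii}}}\\\hline C_{1_{:\underline i}}&0&D_{12_{:\underline i}}\\C_{2_{i\underline i}}&D_{21_{ii}}&0\end{array}\right],
\qquad(\tilde\Omega_i,\Pi_{u_i},\Pi_{b_i})=\Gamma(\Omega_i,\Lambda_m^i).
$$

*Then the pairs*

$$
(\tilde X^i,\tilde F^i)=\operatorname{Ric}(A_{\underline{ii}},\tilde B_{2_{\underline{ii}}},\tilde C_{1_{:\underline i}},D_{12_{:\underline i}}),\qquad
(Y^i,L^{i\top})=\operatorname{Ric}(A_{ii}^\top,C_{2_{ii}}^\top,B_{1_{ii}}^\top,D_{21_{ii}}^\top)
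$$

*exist. Problem (4) has a unique solution, and it is realized by*

$$
\dot\eta_{i,\underline i}=A_{\underline{ii}}\,\eta_{i,\underline i}+\tilde B_{2_{\underline{ii}}}\tilde\nu_{i,\underline i}-\begin{bmatrix}L^i\\0\end{bmatrix}r_i, \tag{7a}
$$

$$
r_i=y_i+\Pi_{b_i}\nu_{i,\underline i}-C_{2_{ii}}\Bigl(\eta_{i,i}+e^{A_{ii}\tau}\sum_{k\in\bar{\bar i}}\eta_{k,i}(t-\tau)\Bigr), \tag{7b}
$$

$$
\tilde\nu_{i,\underline i}=\tilde F^i\eta_{i,\underline i},\qquad \nu_{i,\underline i}=\Pi_{u_i}\tilde\nu_{i,\underline i}, \tag{7c}
$$

$$
u_i=\nu_{i,i}+\sum_{k\in\bar{\bar i}}\tilde\nu_{k,i}(t-\tau). \tag{7d}
$$

**Proof.** The proof is given in Appendix B. ∎

Substituting (7b) into (7a) gives the controller printed in [1], apart from two corrections.

**The factor $e^{A_{ii}\tau}$.** This factor is absent from [1, Eq. (4a)], and [2, Eq. (18)] likewise passes the ancestors' states through a pure delay. In [1] it is lost in the last simplification of the proof, which identifies $(sI-A_{ii})^{-1}B_{2_{ii}}\tilde\nu_{k,i}$ with $\eta_{k,i}$. However, $\eta_{k,i}$ is driven by the shifted input matrix, whose corresponding block is $e^{-A_{ii}\tau}B_{2_{ii}}$. The correction does not change the signals that agents transmit.

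**The cross term.** In [1], $\operatorname{Ric}$ is defined only when $D^\top C=0$. The shifted plant generally violates this condition even if the original plant satisfies it. Hence $\operatorname{Ric}$ must be read as in (5), as it is in [2].

## 4 Limiting cases and an example

The delay has no effect on an agent's gain when the delay is zero or when the agent informs nobody.

**Corollary 3.** *In the setting of Theorem 2, suppose that $\tau=0$ or that agent $i$ has no strict descendants. Then $\Pi_{u_i}=I$, $\Pi_{b_i}=0$, $\tilde B_{2_{\underline{ii}}}=B_{2_{\underline{ii}}}$, and $\tilde F^i$ is the ordinary regulator gain $F^i$ of $\Omega_i$.*

**Proof.** The first three identities are immediate from Appendix A. If $\tau=0$, then $\tilde\Omega_i=\Omega_i$. If $i$ has no strict descendants, Lemma 6 concerns the ordinary regulator problem. Its optimal input at time zero is both $\tilde F^i\xi$ and $F^i\xi$, for every initial state $\xi$. ∎

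For positive delay, neither correction can be omitted. Take two scalar agents with the single edge $1\to2$ and

$$
\dot x_i=-x_i+u_i+w_{i,1},\qquad y_i=x_i+w_{i,2},\qquad z=(x_1+x_2,\ u_1,\ u_2).
$$

This plant satisfies all the assumptions of [1].

**Proposition 4.** *For this plant and every $\tau>0$, the controller (7) ceases to be optimal if the factor $e^{A_{ii}\tau}$, the term $D^\top C$ in (5), or both are omitted.*

**Proof.** By uniqueness, it suffices to show that the transfer matrix of the controller changes. Both filter gains equal $\ell=1-\sqrt2$. Agent 2 runs

$$
\dot\eta_{2,2}=(\ell+f-1)\eta_{2,2}+\ell c\,\eta_{1,2}(t-\tau)-\ell y_2,\qquad
u_2=f\eta_{2,2}+\tilde\nu_{1,2}(t-\tau).
$$

The correct values are $c=e^{-\tau}$ and, by Corollary 3, $f=\ell$. We use the notation of the appendices.

Suppose the cross term is omitted. For agent 2, $H=\left[\begin{smallmatrix}-1&-1\\-1&1\end{smallmatrix}\right]$, so $\Sigma_{21}=-\sinh(\sqrt2\tau)/\sqrt2$ and $D^\top\tilde C=M\ne0$. Equation (5) gives $\tilde X=-\ell-M$ and $-2\tilde X+\tilde C^\top\tilde C=\ell^2$. If the equation without the cross term also gave the gain $\ell$, the last identity would hold with $-\ell$ in place of $\tilde X$. This forces $M=0$, a contradiction. Thus $f$ changes, and so does $\mathcal K_{22}=-f\ell/(s+1-\ell-f)$, whatever the value of $c$.

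Suppose instead that only $c$ is replaced by $1$. Agent 1 is unaffected, and $\mathcal K_{21}$ changes by

$$
\frac{\ell^2(1-e^{-\tau})e^{-s\tau}}{s+1-2\ell}\,\mathcal J(s),
$$

where $\mathcal J$ maps $y_1$ to $\eta_{1,2}$. It remains to show that $\mathcal J\neq0$.

The map $y_1\mapsto r_1$ is invertible, since it tends to $1$ as $\operatorname{Re}s\to\infty$. So $\mathcal J=0$ would mean that $x_2\equiv u_2\equiv0$ on the trajectory of Lemma 6 with $\xi=(1,0)$. Both costates decay and satisfy $\dot\lambda_j=\lambda_j-(x_1+x_2)$, so $\lambda_1=\lambda_2$. For $t\ge\tau$ we have $\lambda_2=-u_2=0$, and hence $x_1=0$ as well. Then $\phi(\tau)=0$ and $\phi(0)=\Sigma^{-1}\phi(\tau)=0$, which contradicts $\xi\ne0$. ∎

## 5 Conclusion

Under Assumption 1, the corrected controller of [1] is the unique optimal structured LTI controller. The proof also explains its signals. The residual $r_i$ is agent $i$'s Kalman innovation. For a strict ancestor $k$, the vector $e^{A_{ii}\tau}\eta_{k,i}(t-\tau)$ is the part of agent $i$'s current state caused by agent $k$'s innovations.

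## A The $\Gamma$ function

Fix an agent $i$. Here and in Steps 1 and 2 of Appendix B, we abbreviate

$$
(A,B,C,D,C_2):=(A_{\underline{ii}},B_{2_{\underline{ii}}},C_{1_{:\underline i}},D_{12_{:\underline i}},C_{2_{i\underline i}}).
$$

Split $B=[B_0\ \ B_\tau]$ and $D=[D_0\ \ D_\tau]$ into the columns of agent $i$ and those of its strict descendants. Input vectors are split in the same way. Put $P_0=D_0D_0^\top$, $P_\tau=I-P_0$, and

$$
H=\operatorname{Ham}(A,B_0,C,D_0),\qquad
\beta=\begin{bmatrix}B_\tau\\-C^\top D_\tau\end{bmatrix},\qquad
\gamma_0=[D_0^\top C\ \ B_0^\top],\qquad
\gamma_\tau=[D_\tau^\top C\ \ B_\tau^\top].
$$

Multiplying out gives $\operatorname{Ham}(A,B,C,D)=H-\beta\gamma_\tau$.

Let $\Sigma=e^{H\tau}$, partitioned like $H$. The plant $\tilde\Omega_i$ is $\Omega_i$ with $B$ and $C$ replaced by

$$
\tilde B=\bigl[B_0\ \ \ \Sigma_{12}^\top C^\top D_\tau+\Sigma_{22}^\top B_\tau\bigr],\qquad
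\tilde C=\bigl(P_\tau C+P_0C\Sigma_{22}^\top-D_0B_0^\top\Sigma_{21}^\top\bigr)\Sigma_{22}^{-\top}. \tag{8}
$$

Lemma 5 shows that the inverse exists. The FIR systems are

$$
(\Pi v)(t)=\int_0^\tau e^{H(\theta-\tau)}\beta\,v(t-\theta)\,d\theta,\qquad
\Pi_u=\begin{bmatrix}I&\gamma_0\Pi\\0&I\end{bmatrix},\qquad
\Pi_b=\bigl[\,0\ \ \ [C_2\ \ 0]\,\Pi\,\bigr]. \tag{9}
$$

The transfer matrix of $\Pi$ is $(sI-H)^{-1}(e^{-H\tau}-e^{-s\tau}I)\beta$, so (9) agrees with the definition through the completion operator in [1].

## B Proof of Theorem 2

Steps 1 and 2 solve a deterministic regulator problem in which the strict descendants must wait until time $\tau$. Step 3 shows that these problems bound the cost of every feasible controller from below. Step 4 shows that (7) attains the bound.

### Step 1. The control gain

**Lemma 5.** *The matrix $\Sigma_{22}$ is invertible, and $(\tilde X,\tilde F)=\operatorname{Ric}(A,\tilde B,\tilde C,D)$ exists. With $\tilde A=A+\tilde B\tilde F$, there is a matrix $V$ with upper block $I$ such that*

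$$
(H-\beta\gamma_\tau)\,\Sigma V=\Sigma V\tilde A,\qquad
\tilde F=-\begin{bmatrix}\gamma_0V\\\gamma_\tau\Sigma V\end{bmatrix}. \tag{10}
$$

**Proof.** Since $H$ is Hamiltonian, $\Sigma$ is symplectic:

$$
\Sigma^{-1}=\begin{bmatrix}\Sigma_{22}^\top&-\Sigma_{12}^\top\\-\Sigma_{21}^\top&\Sigma_{11}^\top\end{bmatrix}.
$$

*Invertibility.* We claim that $\Sigma_{22}^\top-\Sigma_{12}^\top Z$ is invertible for every $Z\succeq0$. Let $v$ be in its kernel. The solution $\phi=(x,\lambda)$ of $\dot\phi=H\phi$ with $\phi(\tau)=(v,Zv)$ then has $x(0)=0$. Hence

$$
0\le v^\top Zv=\int_0^\tau\frac{d}{dt}(\lambda^\top x)\,dt=-\int_0^\tau\bigl(|B_0^\top\lambda|^2+|P_\tau Cx|^2\bigr)\,dt.
$$

Thus $B_0^\top\lambda=0$, so $\dot x=H_{11}x$ and $v=x(\tau)=0$. Taking $Z=0$ shows that $\Sigma_{22}$ is invertible.

*Similarity.* The identities $\Sigma\Sigma^{-1}=\Sigma^{-1}\Sigma=I$ show that $M:=-\Sigma_{22}^{-1}\Sigma_{21}$ and $\Sigma_{12}\Sigma_{22}^{-1}$ are symmetric, and that

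$$
T:=\Sigma\begin{bmatrix}I&0\\M&I\end{bmatrix}=\begin{bmatrix}\Sigma_{22}^{-\top}&\Sigma_{12}\\0&\Sigma_{22}\end{bmatrix},\qquad
T^{-1}=\begin{bmatrix}\Sigma_{22}^\top&-\Sigma_{12}^\top\\0&\Sigma_{22}^{-1}\end{bmatrix}.
$$

By (8),

$$
D_0^\top\tilde C=D_0^\top C+B_0^\top M,\qquad
P_\tau\tilde C=P_\tau C\Sigma_{22}^{-\top},\qquad
D_\tau^\top\tilde C=D_\tau^\top C\Sigma_{22}^{-\top}.
$$

Define $\tilde H,\tilde\beta,\tilde\gamma_0,\tilde\gamma_\tau$ as in Appendix A, with $(\tilde B,\tilde C)$ in place of $(B,C)$. The last two displays give

$$
\tilde\beta=T^{-1}\beta,\qquad\tilde\gamma_\tau=\gamma_\tau T,\qquad\tilde\gamma_0=\gamma_0\Sigma^{-1}T. \tag{11}
$$

We also have $T^{-1}HT=\tilde H$. Indeed, $\Sigma$ commutes with $H$, so the first expression for $T$ gives

$$
T^{-1}HT=\begin{bmatrix}I&0\\-M&I\end{bmatrix}H\begin{bmatrix}I&0\\M&I\end{bmatrix}
=\begin{bmatrix}A-B_0D_0^\top\tilde C&-B_0B_0^\top\\ \ast&-(A-B_0D_0^\top\tilde C)^\top\end{bmatrix}.
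$$

The triangular expression for $T$ gives the remaining block, $\ast=\Sigma_{22}^{-1}H_{21}\Sigma_{22}^{-\top}=-\tilde C^\top P_\tau\tilde C$. Together with (11), this yields

$$
\operatorname{Ham}(A,\tilde B,\tilde C,D)=\tilde H-\tilde\beta\tilde\gamma_\tau=T^{-1}\operatorname{Ham}(A,B,C,D)\,T. \tag{12}
$$

*The Riccati solution.* The quadruple $(A,B,C,D)$ inherits R1–R3 from the global plant, because the dynamics are block-diagonal. For R3, pad a kernel vector with zeros. Let $(X,F)=\operatorname{Ric}(A,B,C,D)$. Since $X\succeq0$, the matrix $U=\Sigma_{22}^\top-\Sigma_{12}^\top X$ is invertible, and

$$
T^{-1}\begin{bmatrix}I\\X\end{bmatrix}=\begin{bmatrix}I\\\tilde X\end{bmatrix}U,\qquad\text{where }\tilde X:=\Sigma_{22}^{-1}XU^{-1}.
$$

This $\tilde X$ is symmetric, because $U^\top\tilde XU=X-X\Sigma_{12}\Sigma_{22}^{-1}X$. By (6) and (12),

$$
\operatorname{Ham}(A,\tilde B,\tilde C,D)\begin{bmatrix}I\\\tilde X\end{bmatrix}=\begin{bmatrix}I\\\tilde X\end{bmatrix}U(A+BF)U^{-1}.
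$$

Set $\tilde F=-(\tilde B^\top\tilde X+D^\top\tilde C)$. The first block row says that $\tilde A=U(A+BF)U^{-1}$, which is Hurwitz. Hence $(\tilde X,\tilde F)$ is the required pair. Finally, (11) and (12) give (10) for

$$
V=\Sigma^{-1}T\begin{bmatrix}I\\\tilde X\end{bmatrix}=\begin{bmatrix}I\\M+\tilde X\end{bmatrix}.\qquad∎
$$

### Step 2. The optimal response to one impulse

Let $\xi$ be a state of $\Omega_i$ that vanishes outside block $i$. Call a pair $(x,u)$ *admissible* if both functions are in $L_2[0,\infty)$ and

$$
\dot x=Ax+Bu,\qquad x(0)=\xi,\qquad u_\tau=0\ \text{ on }[0,\tau).
$$

**Lemma 6.** *Let $\eta(t)=e^{\tilde At}\xi$ for $t\ge0$, and put $\tilde\nu=\tilde F\eta$ and $\nu=\Pi_u\tilde\nu$. Exactly one admissible pair minimizes $\|Cx+Du\|_2$. It decays exponentially and satisfies*

$$
u=\Lambda_m^i\nu,\qquad C_2x=C_2\eta-\Pi_b\nu,\qquad
x_j(t)=e^{A_{jj}\tau}\eta_j(t-\tau)\quad(j\in\underline{\underline i}). \tag{13}
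$$

**Proof.** Define a state and costate $\phi=(x,\lambda)$, and an input, by

$$
\phi(t)=\begin{cases}e^{Ht}V\xi,&0\le t\le\tau,\\ \Sigma V\eta(t-\tau),&t\ge\tau,\end{cases}
\qquad u_0=-\gamma_0\phi,\qquad u_\tau(t)=\tilde\nu_\tau(t-\tau).
$$

The function $\phi$ is continuous, decays exponentially, and has $x(0)=\xi$. By (10),

$$
u_\tau=-\gamma_\tau\phi\ \text{ on }[\tau,\infty),\qquad
\dot\phi=H\phi+\beta u_\tau\ \text{ almost everywhere on }[0,\infty). \tag{14}
$$

With $z=Cx+Du$, the two block rows of this differential equation read

$$
\dot x=Ax+Bu,\qquad\dot\lambda=-A^\top\lambda-C^\top z.
$$

In particular, $(x,u)$ is admissible.

*Optimality.* The vector $g=D^\top z+B^\top\lambda$ has blocks $g_0=u_0+\gamma_0\phi$ and $g_\tau=u_\tau+\gamma_\tau\phi$. Thus $g_0=0$ at all times, and $g_\tau=0$ from time $\tau$ onward. Let $(x+\delta x,u+\delta u)$ be admissible, with output $z+\delta z$. Since $\delta u_\tau=0$ before time $\tau$, we have $g^\top\delta u=0$ throughout. Therefore

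$$
\frac d{dt}(\lambda^\top\delta x)=-z^\top\delta z+g^\top\delta u=-z^\top\delta z.
$$

Now $\delta x(0)=0$, and $\delta x$ is bounded because it and its derivative are in $L_2$. Integration gives $\langle z,\delta z\rangle=0$, so

$$
\|z+\delta z\|_2^2=\|z\|_2^2+\|\delta z\|_2^2.
$$

If $\delta z=0$, then $\delta u=-D^\top C\,\delta x$. In that case $\delta x$ solves a homogeneous linear equation from rest, so $\delta x=0$ and $\delta u=0$. This proves optimality and uniqueness.

*The identities.* Variation of constants in (14) over $[t,t+\tau]$ gives

$$
\Sigma V\eta(t)=\phi(t+\tau)=\Sigma\bigl(\phi(t)+(\Pi\tilde\nu_\tau)(t)\bigr),
\qquad\text{so}\qquad \phi=V\eta-\Pi\tilde\nu_\tau.
$$

Multiplying by $-\gamma_0$ gives $u_0=\tilde\nu_0+\gamma_0\Pi\tilde\nu_\tau=\nu_0$. Since $\nu_\tau=\tilde\nu_\tau$, this is the first identity in (13). Multiplying by $[C_2\ \ 0]$ gives the second.

For the third, let $j\ne i$. Block row $j$ of $B_0$ is zero and $A$ is block-diagonal, so every solution of $\dot\phi=H\phi$ satisfies $\dot x_j=A_{jj}x_j$. Thus $e^{Ht}$ acts on the component $x_j$ as $e^{A_{jj}t}$. The definition of $\phi$ now gives $x_j(t)=e^{A_{jj}t}\xi_j=0$ for $t\le\tau$, and $x_j(t)=e^{A_{jj}\tau}\eta_j(t-\tau)$ for $t\ge\tau$. ∎

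### Step 3. A lower bound for every controller

From here on, the matrices are those of the global plant. Let $L$ and $Y$ be block-diagonal with blocks $L^i$ and $Y^i$. Given a stabilizing $\mathcal K\in\mathbb S_\tau$ with finite cost, run the Kalman filter

$$
\dot{\hat x}=A\hat x+B_2u-Lr,\qquad y=C_2\hat x+r \tag{15}
$$

alongside the loop (3). With the Hurwitz matrix $A_L=A+LC_2$, the error $\varepsilon=x-\hat x$ satisfies

$$
\dot\varepsilon=A_L\varepsilon+d_x+Ld_y,\qquad r=C_2\varepsilon+d_y. \tag{16}
$$

Equations (15), closed by $u=\mathcal Ky$, are a copy of (3) with disturbances $(-Lr,r)$. Hence the maps $\mathcal X:r\mapsto\hat x$ and $\mathcal R:r\mapsto u$ are in $\mathcal H_\infty$, and so is $\mathcal Z=C_1\mathcal X+D_{12}\mathcal R$.

*The cost splits.* Put $B_L=B_1+LD_{21}$ and $\Phi=(sI-A_L)^{-1}$. Taking $(d_x,d_y)=(B_1w,D_{21}w)$ in (16) gives

$$
\mathcal T(\mathcal K)=\mathcal E+\mathcal Z\mathcal N,\qquad
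\mathcal E=C_1\Phi B_L,\qquad\mathcal N=C_2\Phi B_L+D_{21}.
$$

The filter Riccati equations can be written as $B_LB_L^\top=-A_LY-YA_L^\top$ and $B_LD_{21}^\top=-YC_2^\top$. On the imaginary axis they imply

$$
\Phi B_L\mathcal N^*=(Y\Phi^*+\Phi Y)C_2^\top-\Phi YC_2^\top=Y\Phi^*C_2^\top,
$$

$$
\mathcal N\mathcal N^*=C_2Y\Phi^*C_2^\top+D_{21}\mathcal N^*=I.
$$

The first line shows that $\mathcal E\mathcal N^*$ is strictly proper and antistable, hence orthogonal to $\mathcal H_2$. The second shows that $\mathcal Z=(\mathcal T(\mathcal K)-\mathcal E)\mathcal N^*$ lies in $\mathcal H_\infty\cap L_2\subset\mathcal H_2$. Therefore

$$
\|\mathcal T(\mathcal K)\|_2^2=\|\mathcal E\|_2^2+\|\mathcal Z\|_2^2, \tag{17}
$$

and $\mathcal E$ does not depend on $\mathcal K$.

*Each column is admissible.* Since $(s+1)\mathcal X=(A+I)\mathcal X+B_2\mathcal R-L\in\mathcal H_\infty$, we have $\mathcal X\in\mathcal H_2$. Then $D_{12}\mathcal R=\mathcal Z-C_1\mathcal X$ and R1 give $\mathcal R\in\mathcal H_2$. With the block-diagonal matrix $\mathcal M=I-C_2(sI-A)^{-1}L$, equations (15) give

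$$
\mathcal R=\mathcal K(\mathcal M+\mathcal G\mathcal R). \tag{18}
$$

So $\mathcal R=(I-\mathcal K\mathcal G)^{-1}\mathcal K\mathcal M\in\mathbb S_\tau$ by (2).

Consider the response $(\hat x,u)$ to a unit impulse in one coordinate of $r_i$. Because $\mathcal R\in\mathbb S_\tau$, the inputs outside $\underline i$ vanish, and those in $\underline{\underline i}$ vanish before time $\tau$. By decoupling, the states outside $\underline i$ vanish too. The response is thus an admissible pair for $\Omega_i$, with $\xi$ equal to the corresponding column of $-\left[\begin{smallmatrix}L^i\\0\end{smallmatrix}\right]$.

By Parseval's identity, $\|\mathcal Z\|_2^2$ is the sum of the output energies of these responses. It is therefore at least the sum of their minimum values from Lemma 6. Equality holds exactly when every response is the minimizer.

This condition determines $\mathcal R$. It then determines $\mathcal K$ through (18), since $\mathcal M+\mathcal G\mathcal R\to I$ as $\operatorname{Re}s\to\infty$. Hence at most one controller attains the bound.

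### Step 4. The controller (7) attains the bound

Stacking the agents' states puts (7) in the form

$$
s\eta=\mathcal A(s)\eta-\bar Ly,\qquad u=\mathcal C(s)\eta,
$$

where $\mathcal A,\mathcal C\in\mathbb S_\tau$ and $\bar L$ is constant and block-diagonal. By (2) with $\mathcal P=\mathcal A/s$, these equations define a controller in $\mathbb S_\tau$.

For each agent, put $u^i=\Lambda_m^i\nu_{i,\underline i}$ and define $x^i$ by

$$
\dot x^i=A_{\underline{ii}}x^i+B_{2_{\underline{ii}}}u^i-\begin{bmatrix}L^i\\0\end{bmatrix}r_i. \tag{19}
$$

By (7a), (7c) and (19), the signals $\eta_{i,\underline i}$, $\nu_{i,\underline i}$, $u^i$ and $x^i$ are outputs of an LTI system driven by $r_i$ alone. Its impulse responses are precisely the optimal trajectories of Lemma 6, with $\xi$ ranging over the columns of $-\left[\begin{smallmatrix}L^i\\0\end{smallmatrix}\right]$. They decay exponentially, so the transfer matrix of this system is in $\mathcal H_\infty$. By convolution, the identities (13) hold for every input $r_i$.

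Pad $x^i$ and $u^i$ with zeros, and set $\hat x=\sum_i x^i$. Since $\nu_{k,i}=\tilde\nu_{k,i}$ for $k\ne i$, equation (7d) says that $u=\sum_iu^i$. Summing (19) therefore gives the first equation of (15). By (13) and (7b),

$$
C_{2_{ii}}\hat x_i
=C_{2_{ii}}\eta_{i,i}-\Pi_{b_i}\nu_{i,\underline i}+C_{2_{ii}}e^{A_{ii}\tau}\sum_{k\in\bar{\bar i}}\eta_{k,i}(t-\tau)
=y_i-r_i,
$$

which is the second equation of (15). Thus $\hat x$ is the Kalman estimate, and the signal $r$ in (7) is the innovation.

By (16), the map $(d_x,d_y)\mapsto(\varepsilon,r)$ is stable. We have just shown that $r\mapsto(\hat x,u)$ is stable. Since $x=\hat x+\varepsilon$, the controller is stabilizing. Its response to each innovation impulse is the minimizer of Lemma 6, so its cost is finite and attains the bound of Step 3. It is therefore the unique solution of (4). ∎
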